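# Uniform Improvement of Resistance to Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when a recursive operator can adapt every inductive inference machine from one kind of random noise to another. The targets are recursive functions with values in a fixed finite set. Each value is observed once, through a memoryless channel with rational probabilities, and success is required with probability 1. For a channel $W$ without zero entries and an arbitrary channel $V$, three conditions are shown to be equivalent: (a) one operator converts all machines from $W$ to $V$; (b) every class identifiable through $W$ is identifiable through $V$; and (c) it is impossible to send a bit through $W$ reliably while concealing it through $V$. The conditions hold when an explicit ratio of relative entropies is below 1 and fail when it is above 1. For binary functions, tolerance of any positive rate of errors can thus be converted into tolerance of any rate of omissions below 1, but not in general into tolerance of a higher rate of errors.

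## 1 Introduction

This article concerns algorithms that make scientists more resistant to noise. Osherson, Stob & Weinstein (1989) introduced *improvement operators*, which consult a formal scientist as a black box and thereby define a new one. They studied operators that enlarge a scientist's scope or raise its probability of success. The first problem in their closing remarks is to find operators that increase resistance to noisy data. We take up this problem for independent random noise and functions with a fixed finite range.

Noise is described by a channel, which gives the probability of each report conditional on the true value. Suppose that a scientist succeeds with probability 1 on reports from $W$, and that the laboratory now supplies reports from $V$. The obvious remedy is to process $V$-reports until they are distributed like $W$-reports. This is possible just when $W$ is a garbling of $V$ in the sense of Blackwell (1953). It will be seen that much more can be done, and that there is an exact limit.

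Assume that $W$ gives every report positive probability under every value. Theorem (7) states that uniform improvement from $W$ to $V$ has only one obstruction: a *covert signal*, which is almost certainly noticed through $W$ and almost invisible through $V$. When there are no such signals, one operator converts all scientists. When there are, some class identifiable through $W$ is not identifiable through $V$ with any fixed positive probability. Theorem (16) settles which case obtains by means of a number $\rho(W,V)$ that refers to a single observation, provided that $\rho(W,V)\neq1$.

Here are three consequences for $\{0,1\}$-valued functions.

- A scientist who tolerates errors at some rate between $0$ and $\frac12$, however small, can be mechanically converted into one who tolerates the loss of 99% of otherwise accurate data.
- For rational $0<p<q<\frac12$, some class is identifiable at error rate $p$ but not at error rate $q$.
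- Tolerance of 10% errors can be uniformly converted into tolerance of 60% losses together with 1% errors in the remaining data. With 61% losses this is impossible.

The conversions in the first and third examples can lead to a channel of smaller Shannon capacity, from which the original reports cannot be simulated.

We work in the paradigm of Gold (1967) and Blum & Blum (1975). Inaccurate data have been studied in this paradigm by Osherson, Stob & Weinstein (1986), Fulk & Jain (1996), Stephan (1997), and Case, Jain & Stephan (2000). Case & Jain (1998) synthesize noise-tolerant learners from descriptions of classes. In these studies the inaccuracies are chosen by an adversary and are subject to finiteness conditions. Angluin & Laird (1988) consider random errors, but with repeated sampling from a fixed distribution. (For subsequent work on scope improvement, see Jain, Kötzing & Stephan (2012).) We know of no earlier comparison of memoryless channels for the identification of recursive functions.

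Covert signals come from information theory (Bash, Goeckel & Towsley, 2013). Bloch (2016) showed that they can be sent without a secret key when the receiver has the advantage in relative entropy. One half of Theorem (16) is a variant of this result. Other debts are recorded where they arise.

Sections 2 and 3 introduce the paradigm and the operators. Section 4 proves the characterization, and Section 5 locates the threshold. Section 6 treats rigorous and noncomputable scientists.

## 2 A paradigm of noisy inquiry

### 2.1 Preliminaries

Let $\varphi_0,\varphi_1,\ldots$ be an acceptable numbering of the partial recursive functions on the set $N$ of natural numbers, and let $\langle\cdot,\cdot\rangle$ be Cantor's pairing function. Fix a finite $X\subset N$ with at least two members, called *letters*. The class of total recursive functions with values in $X$ is denoted: $\mathcal T_X$.

Functions on $N$ are identified with infinite sequences. For a finite or infinite sequence $x$, we write $x|n$ for its first $n$ terms and $x[m,n)$ for its terms in places $m,\ldots,n-1$. The length of a word $\sigma$ is $|\sigma|$. Two partial functions *conflict* at an argument if both are defined there and their values differ. A *tree* is a set $A$ of words closed under prefixes. Its members of length $n$ form the set $A_n$, and $x$ is a *path* of $A$ if $x|n\in A$ for all $n$.

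For distributions $\mu,\nu$ on a finite set, let

$$\|\mu-\nu\|=\max_E|\mu(E)-\nu(E)|,\qquad D(\mu\|\nu)=\sum_y\mu(y)\ln\frac{\mu(y)}{\nu(y)}.$$

The relative entropy $D(\mu\|\nu)$ is infinite if $\mu$ gives positive probability to a $\nu$-null set.

### 2.2 Channels

(1) DEFINITION: A *channel* $W$ assigns to each $a\in X$ a distribution $W_a$, with rational values, on a finite set of *reports*.

- (a) $W$ is *fallible* just in case $W_a(y)>0$ for all letters $a$ and reports $y$.
- (b) For a finite or infinite sequence $x$ of letters, $W_x$ is the product of $W_{x(0)},W_{x(1)},\ldots$.
- (c) For a distribution $P$ on $X^n$, $W_P=\sum_vP(v)W_v$.

Thus no report of a fallible channel excludes any value with certainty. Throughout, $W$ has report set $Y$ and $V$ has report set $Z$. When $W$ is fallible, $w$ denotes the least of the numbers $W_a(y)$.

### 2.3 Criterion of success

Our results are insensitive to the accuracy demanded of the final theory.

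(2) DEFINITION: Let $i\in N$ and $f\in\mathcal T_X$ be given.

- (a) $i$ is *exactly correct* for $f$ just in case $\varphi_i=f$.
- (b) $i$ is *leniently correct* for $f$ just in case $\varphi_i$ is infinite and conflicts with $f$ at only finitely many arguments.
- (c) A *standard of correctness* is any relation that is implied by exact correctness and implies lenient correctness.

Among the standards are those allowing finitely many anomalies (Case & Smith, 1983). So is the standard of Osherson, Stob & Weinstein (1989), which requires $\varphi_i$ to be an infinite subset of $f$. Fix any standard; "correct" without qualification refers to it.

A *scientist* for $W$ is a partial recursive function $\theta$ from $Y^*$ to $N$. It *converges* on an infinite report sequence $y$ to $i$ if $\theta(y|n)$ is defined for all $n$ and equals $i$ for all but finitely many $n$.

(3) DEFINITION: Let $\theta$, $f\in\mathcal T_X$, $G\subseteq\mathcal T_X$, and $\delta>0$ be given.

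- (a) $\theta$ *identifies $f$ through $W$ with probability $\delta$* just in case
$$W_f\{y\mid\theta\text{ converges on }y\text{ to an index correct for }f\}\ge\delta.$$
When no probability is mentioned, $\delta=1$.
- (b) The class of $f$ that $\theta$ identifies through $W$ is denoted: $Sc_W[\theta]$.
- (c) $G$ is *identifiable through $W$* (with probability $\delta$) just in case some one scientist identifies each member of $G$ through $W$ (with probability $\delta$).

Scientists who toss coins are accommodated by appending an independent fair bit to every report. This changes none of the distances or relative entropies used below.

### 2.4 Totality

(4) LEMMA:

- (a) If $W$ is fallible and $Sc_W[\theta]\ne\emptyset$, then $\theta$ is total.
- (b) For every scientist $\Omega$ there is a total scientist that converges on $z$ to $i$ whenever $\Omega$ does.

PROOF: For (a), every word of reports has positive probability. For (b), on input $\zeta$ give the value of $\Omega$ on the longest prefix of $\zeta$ on which it halts within $|\zeta|$ steps, or $0$ if there is none. ■

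## 3 Improvement operators

Following Osherson, Stob & Weinstein (1989), an *improvement operator* is a recursive operator in the sense of Rogers (1967, Section 9.8). We need two facts about such operators. They map partial recursive functions to partial recursive functions. And for each oracle machine there is an operator $J$ such that, for total $\theta$, $J(\theta)$ is the function that the machine computes with oracle $\theta$. An operator has no access to a program for $\theta$.

(5) DEFINITION: $J$ *improves $W$ to $V$* just in case $Sc_W[\theta]\subseteq Sc_V[J(\theta)]$ for every scientist $\theta$. If such a $J$ exists, $W$ is *improvable to $V$*.

## 4 Noise improvement

### 4.1 Characterization

(6) DEFINITION: Let channels $W$ and $V$ be given.

- (a) An *$\varepsilon$-signal* consists of a length $n\ge1$, a word $u\in X^n$, and a distribution $P$ on $X^n$ such that
$$\|W_P-W_u\|>1-\varepsilon\quad\text{and}\quad\|V_P-V_u\|<\varepsilon.$$
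- (b) $W$ *has covert signals against $V$* just in case there is an $\varepsilon$-signal for every $\varepsilon>0$.

Informally, the replacement of $u$ by a word drawn from $P$ is noticed through $W$ but not through $V$. The definition makes no reference to computation.

(7) THEOREM: Let $W$ be fallible and let $V$ be any channel. Under every standard of correctness, the following are equivalent.

- (a) $W$ is improvable to $V$.
- (b) Every $G\subseteq\mathcal T_X$ that is identifiable through $W$ is identifiable through $V$.
- (c) $W$ has no covert signals against $V$.

It is immediate that (a) implies (b). Proposition (8) shows that (c) implies (a), and Proposition (12) shows that (b) implies (c).

### 4.2 Construction of the operator

(8) PROPOSITION: If $W$ is fallible and has no covert signals against $V$, then $W$ is improvable to $V$.

The operator will never estimate the reports that its attached scientist would have received. Instead, for each conjecture it determines the functions on which the scientist would probably keep that conjecture. It then tests this set against every function that a program proposes. We rely on a definition and two lemmas.

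(9) DEFINITION: Let $A$ be a tree on $X$, and let $f\in\mathcal T_X$.

- (a) A set $E\subseteq Z^n$ is a *$\gamma$-test of $f|n$ against $A$* just in case $V_{f|n}(E)>1-\gamma$, and $V_v(E)<\gamma$ for all $v\in A_n$.
- (b) $f$ is *separated from $A$* just in case for each $\gamma>0$ there is such a test for some $n$.

(10) LEMMA: Suppose that an oracle machine computes, from each total $\theta$, a sequence of indices $h_0,h_1,\ldots$ and decision procedures for trees $A^0,A^1,\ldots$ on $X$. Then there is an operator $J$ such that, for total $\theta$, $J(\theta)$ identifies through $V$ every $f\in\mathcal T_X$ for which:

- (a) $f$ is a path of some $A^i$; and
- (b) $f$ is separated from $A^i$ whenever $h_i$ is not correct for $f$.

PROOF: For each quadruple $i,c,e,k$, conduct a dovetailed search for $n$ and $E$ such that $\varphi_e$ takes values in $X$ at all arguments below $n$, and $E$ is a $2^{-(c+e+k+2)}$-test of $\varphi_e|n$ against $A^i$. The test condition is decidable because $V$ is rational. The first set found, if any, is denoted $E(i,c,e,k)$. These searches do not depend on the data.

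Call each number $\langle i,c\rangle$ a *candidate*. On input $\zeta\in Z^m$, run the searches with $i,c,e,k\le m$ for $m$ steps. Candidate $\langle i,c\rangle$ is *eliminated* if some $E(i,c,e,k)$ found in this time contains a prefix of $\zeta$. Let $J(\theta)(\zeta)=h_i$, where $\langle i,c\rangle$ is the least candidate not eliminated. A candidate eliminated on $\zeta$ remains so on all extensions of $\zeta$.

Let $f$ satisfy (a) and (b). If $f$ is a path of $A^i$, then the $V_f$-probability that $\langle i,c\rangle$ is ever eliminated is at most

$$\sum_{e,k}2^{-(c+e+k+2)}=2^{-c}.$$

Since $c$ is arbitrary, with probability 1 some candidate is never eliminated.

Now suppose that $h_i$ is not correct for $f$, and let $\varphi_e=f$. By (b), $E(i,c,e,k)$ is found for all $c$ and $k$. Hence $\langle i,c\rangle$ is eliminated with probability at least $1-2^{-k}$ for every $k$, and so with probability 1.

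Almost surely, therefore, there is a least candidate that is never eliminated, and its index is correct for $f$. $J(\theta)$ converges to that index. ■

The next lemma transfers tests from $W$ to $V$. The use of the minimax theorem to obtain a test of a composite hypothesis is classical (see Kraft, 1955).

(11) LEMMA: Suppose that $W$ is fallible and that there is no $\varepsilon$-signal, where $0<\varepsilon<1$. Let $F$ be a tree on $Y$, and put

$$A=\{v\in X^*\mid W_v(F_{|v|})\ge1-\varepsilon/2\}.$$

Then $A$ is a tree, and every $f\in\mathcal T_X$ with $\lim_nW_{f|n}(F_n)=0$ is separated from $A$.

PROOF: Since $F$ is a tree, $W_v(F_{|v|})$ does not increase when $v$ is extended. So $A$ is a tree.

Let $m$ be given. For $m'>m$, put

$$u=f[m,m'),\qquad T=\{\xi[m,m')\mid\xi\in F_{m'}\},\qquad S=\{v[m,m')\mid v\in A_{m'}\}.$$

Every word of $m$ reports has probability at least $w^m$. Hence $W_{f|m'}(F_{m'})\ge w^mW_u(T)$, and we may choose $m'$ so that $W_u(T)<\varepsilon/2$. On the other hand, $W_s(T)\ge1-\varepsilon/2$ for each $s\in S$.

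It follows that every distribution $P$ on $S$ satisfies $\|W_P-W_u\|>1-\varepsilon$. As there is no $\varepsilon$-signal, $\|V_P-V_u\|\ge\varepsilon$. Thus for each $P$ there is a function $\pi:Z^{m'-m}\to[0,1]$ with

$$\sum_sP(s)\left(\int\pi\,dV_u-\int\pi\,dV_s\right)\ge\varepsilon.$$

The left side is affine in each of $P$ and $\pi$, and both range over compact convex sets. By the minimax theorem, one $\pi$ satisfies

$$\int\pi\,dV_u-\int\pi\,dV_s\ge\varepsilon\quad\text{for all }s\in S.$$

(If $S$ is empty, any $\pi$ does so.)

Repeat this construction to obtain $0=m_0<m_1<\cdots<m_r=n$, with a function of the above kind for each interval $[m_k,m_{k+1})$. Let $\bar\pi$ be the average of these $r$ functions, regarded as a function on $Z^n$, and let $\mu$ be its mean under $V_{f|n}$. For $v\in A_n$, all prefixes of $v$ lie in $A$, so the mean of $\bar\pi$ under $V_v$ is at most $\mu-\varepsilon$.

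Under each of these product measures the $r$ functions are independent, so $\bar\pi$ has variance at most $1/(4r)$. By Chebyshev's inequality, $\{\bar\pi>\mu-\varepsilon/2\}$ is a $\gamma$-test as soon as $1/(r\varepsilon^2)<\gamma$. ■

PROOF OF PROPOSITION (8): Choose a rational $\varepsilon\in(0,1)$ for which there is no $\varepsilon$-signal. By Lemma (4)a, only total $\theta$ need be considered. For $\eta\in Y^m$, define the tree

$$F^\eta=\{\xi\in Y^*\mid\theta(\eta^\frown\xi[m,k))=\theta(\eta)\text{ whenever }m\le k\le|\xi|\},$$

where $^\frown$ denotes concatenation. Let $A^\eta$ be obtained from $F^\eta$ as in Lemma (11), and let $h_\eta=\theta(\eta)$. These objects are computable from $\theta$, uniformly in $\eta$. It suffices to verify conditions (a) and (b) of Lemma (10) for each $f\in Sc_W[\theta]$.

Let $s(\eta)$ be the limit of the nonincreasing sequence $W_{f|n}(F^\eta_n)$. By independence, $s(\eta)$ is the conditional $W_f$-probability that $\theta$ never changes its conjecture after time $m$, given that the first $m$ reports are $\eta$.

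Since $\theta$ converges almost surely, there is $m$ such that with probability at least $1-\varepsilon/2$ it never changes its conjecture after time $m$. This probability is a weighted average of the $s(\eta)$ for $\eta\in Y^m$. So some $s(\eta)$ is at least $1-\varepsilon/2$, and $f$ is a path of $A^\eta$. This verifies (a).

If $h_\eta$ is not correct for $f$, then $\theta$ fails with probability at least $w^{|\eta|}s(\eta)$. Hence $s(\eta)=0$, and Lemma (11) shows that $f$ is separated from $A^\eta$. This verifies (b). ■

### 4.3 Limits on noise improvement

When covert signals exist, the failure of improvement is extreme.

(12) PROPOSITION: Suppose that $W$ is fallible and has covert signals against $V$. Then there is $G\subseteq\mathcal T_X$ such that:

- (a) $G$ is identifiable through $W$ under the exact standard; but
- (b) for no $\delta>0$ is $G$ identifiable through $V$ with probability $\delta$, even under the lenient standard.

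The members of $G$ will announce their own indices by covert signals. We first put the signals in a convenient form.

(13) LEMMA: Under the hypotheses of Proposition (12), one can compute from $j\in N$ a length $n_j\ge1$, a word $u_j\in X^{n_j}$, a rational distribution $P_j$ with support $S_j\subseteq X^{n_j}$, and a set $T_j\subseteq Y^{n_j}$ such that:

- (a) $W_{u_j}(T_j)\le2^{-j}$;
- (b) $W_v(T_j)\ge1-2^{-j}$ for all $v\in S_j$; and
- (c) $\|V_{P_j}-V_{u_j}\|\le2^{-j}$.

PROOF: The conditions are decidable, so it suffices to show that they can be met. Take an $\varepsilon$-signal $n,u,P$ and a set $T$ with $W_P(T)-W_u(T)>1-\varepsilon$. Then $W_u(T)<\varepsilon$. By Markov's inequality, the set of $v$ with $W_v(T)\ge1-\sqrt\varepsilon$ has $P$-probability at least $1-\sqrt\varepsilon$. Condition $P$ on this set, and approximate the result within $\varepsilon$ by a rational distribution $P'$ on the same set. Then $\|V_{P'}-V_u\|<2\varepsilon+\sqrt\varepsilon$. For small $\varepsilon$, all three conditions hold. ■

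PROOF OF PROPOSITION (12): Divide $N$ into consecutive *blocks*, where block $j$ has length $n_j$. Block $\langle s,k\rangle$ is called the $k$th block of *track $s$*. A word occupying block $j$ is *off* if it differs from $u_j$ in at most one place. It is *on* if it differs from some member of $S_j$ in at most one place.

A sequence *obeys $(t,e)$* at block $\langle s,k\rangle$ just in case one of the following holds:

- $s<t$;
- $s=t$, $k$ is a multiple of $e+1$, and the block is on;
- $s=t$, $k$ is not a multiple of $e+1$, and the block is off;
- $s>t$, and the block is off.

Let $G$ consist of all $f\in\mathcal T_X$ for which there are $t,e$ such that $\varphi_e=f$ and $f$ obeys $(t,e)$ at all but finitely many blocks.

*Clause (a).* Our scientist reads a completed block $j$ as 1 if its reports lie in $T_j$, and as 0 otherwise. Each track thus yields a growing string of bits. Call a track *live with gap $d$* if its string has at least two 1's, the last two are separated by exactly $d$ zeros, and at most $d$ zeros follow the last. The scientist conjectures the gap of the highest live track, or $0$ if no track is live.

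Let $t,e$ witness $f\in G$. Changing one letter of a word multiplies the probability of any event by at most $1/w$. So if block $j$ is off, it is read as 1 with probability at most $2^{-j}/w$. If it is on, it is read as 0 with at most the same probability.

By the Borel–Cantelli lemma, almost surely only finitely many blocks in tracks $\ge t$ are read otherwise than $(t,e)$ prescribes. In that event the tracks above $t$ contain only finitely many 1's altogether, so from some time on none of them is live. And from some time on, track $t$ is always live with gap $e$. Thus the scientist converges to $e$.

*Clause (b).* For a contradiction, suppose that $\Omega$ leniently identifies every member of $G$ through $V$ with probability $\delta>0$. We may assume that $\delta$ is rational and, by Lemma (4)b, that $\Omega$ is total.

For $g\in\mathcal T_X$, let $B(g)$ be the set of report sequences on which $\Omega$ either fails to converge, or converges to an index for a function that conflicts with $g$ at infinitely many arguments. Fix $j_*$ with $2^{-j_*}<\delta/4$. Call $\sigma\in X^*$ *long* if it consists of complete blocks and includes blocks $0,\ldots,j_*$. We prove the following by induction on $t$.

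(14) For every long $\sigma$ there are $e$ and $g=\varphi_e\in\mathcal T_X$ such that $g$ extends $\sigma$, $g$ obeys $(t,e)$ at every block beyond $\sigma$, and $V_g(B(g))\ge t\delta/2$.

This is absurd for $t>2/\delta$. (The plan of repeatedly adding the probability of success to the probability of failure appears in Bienvenu, Figueira, Monin & Shen (2018). The use of self-description goes back to Blum & Blum (1975).)

For $t=0$, we can compute from $e$ an extension of $\sigma$ that obeys $(0,e)$ beyond $\sigma$. Kleene's Recursion Theorem (Rogers, 1967, Theorem 11-I) supplies an $e$ that is an index for this extension.

Assume (14) for $t$. Let a long $\sigma$ and any $e\in N$ be given, and put $m=|\sigma|$. Say that $\zeta\in Z^n$ is *unsettled* if $\Omega(\zeta|k)\ne\Omega(\zeta)$ for some $k$ with $m\le k\le n$. Call a pair $(n,\tau)$ *good for $(\sigma,e)$* just in case:

- $\tau$ is a long extension of $\sigma$, and $m<n\le|\tau|$;
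- $\tau$ obeys $(t+1,e)$ at each of its blocks beyond $\sigma$; and
- $V_{\tau|n}(U)>(t+1)\delta/2$, where $U$ is the set of $\zeta\in Z^n$ such that either $\zeta$ is unsettled, or $\varphi_{\Omega(\zeta)}$ conflicts with $\tau$ at an argument $\ge n$.

Goodness is recursively enumerable in $\sigma,e,n,\tau$. We show in three steps that a good pair exists.

*Step 1.* Apply (14) for $t$ to $\sigma$, obtaining $g\in G$. Let $C_n$ be the set of $\zeta\in Z^n$ such that either $\zeta$ is unsettled or $\varphi_{\Omega(\zeta)}$ is infinite.

The event that $\Omega$ succeeds on $g$ is disjoint from $B(g)$, so their union has $V_g$-probability at least $t\delta/2+\delta$. Every $z$ in the union satisfies $z|n\in C_n$ for all large $n$. By Fatou's lemma there is a block boundary $n>m$ with

$$V_{g|n}(C_n)>t\delta/2+3\delta/4.$$

*Step 2.* Beyond $\sigma$, all blocks of $g$ in tracks above $t$ are off. To make $g|n$ obey $(t+1,e)$ beyond $\sigma$, we need only turn on those of its blocks $j=\langle t+1,k\rangle$ beyond $\sigma$ for which $e+1$ divides $k$.

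In such a block, $g$ is the result of writing some letter in some one place of $u_j$. Replace it by a word drawn from $P_j$, with the same letter written in the same place. Do this independently for the different blocks.

The old and new distributions of reports on block $j$ arise from $V_{u_j}$ and $V_{P_j}$ by the same operation: discard one report and redraw it according to the written letter. So they are within distance $2^{-j}$. The distribution of all $n$ reports therefore moves by at most $\sum_{j>j_*}2^{-j}<\delta/4$. By averaging, some outcome $v\in X^n$ of the replacements satisfies

$$V_v(C_n)>(t+1)\delta/2.$$

*Step 3.* Only finitely many indices have the form $\Omega(\zeta)$ with $\zeta\in Z^n$. For each such index $i$ with $\varphi_i$ infinite, choose an argument $\ge n$ in the domain of $\varphi_i$. Make these choices in distinct blocks.

Extend $v$ by enough complete blocks to cover the chosen arguments. Fill block $j$ with $u_j$ or a member of $S_j$, so as to obey $(t+1,e)$. Then at each chosen argument write a letter different from the value of the corresponding $\varphi_i$. At most one letter in each block is changed, so the resulting $\tau$ still obeys $(t+1,e)$ beyond $\sigma$. Moreover $C_n\subseteq U$. Hence $(n,\tau)$ is good.

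We now complete the induction. Given $\sigma$ and $e$, let $\sigma_0=\sigma$, and let $(\ell_r,\sigma_{r+1})$ be the first pair found to be good for $(\sigma_r,e)$. The union of the $\sigma_r$ belongs to $\mathcal T_X$ and is computable uniformly in $e$. By the Recursion Theorem, choose $e$ to be an index for this union, and call the union $g$. It obeys $(t+1,e)$ beyond $\sigma$.

Let $U_r$ be the set $U$ associated with the $r$th good pair. Each event "$z|\ell_r\in U_r$" has $V_g$-probability above $(t+1)\delta/2$. So with at least that probability, infinitely many of these events occur.

Suppose that infinitely many occur and that $\Omega$ converges on $z$ to $i$. For large $r$, $\Omega$ is constantly $i$ on $z$ from time $|\sigma_r|$ on. So for infinitely many $r$, $\varphi_i$ conflicts with $g$ at an argument $\ge\ell_r$. Since $\ell_r\to\infty$, we have $z\in B(g)$. The same is true by definition if $\Omega$ fails to converge on $z$. This proves (14) for $t+1$. ■

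## 5 The threshold for improvement

Definition (6) quantifies over words of all lengths. The present section gives a test involving one letter at a time.

### 5.1 A ratio of relative entropies

(15) DEFINITION: $\rho(W,V)$ is the infimum of the numbers $r>0$ such that

$$D(W_Q\|W_a)\le r\,D(V_Q\|V_a)$$

for all $a\in X$ and all distributions $Q$ on $X$. If there is no such $r$, then $\rho(W,V)=\infty$.

(16) THEOREM: Let $W$ be fallible and let $V$ be any channel.

- (a) If $\rho(W,V)>1$, then $W$ has covert signals against $V$. Hence there is a class as in Proposition (12).
- (b) If $\rho(W,V)<1$, then $W$ has no covert signals against $V$. Hence $W$ is improvable to $V$.

Definition (15) resembles the "less noisy" ordering of Körner & Marton (1977), in which both arguments of $D$ range over mixtures. Here the second argument comes from a single letter. The reason can be seen in Lemma (10): one side of each test is the output of a single program.

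### 5.2 Above the threshold

We use a pulse in a random position, a device familiar in covert communication (see Bloch & Guha, 2017).

PROOF OF THEOREM (16)a: There are $a$, $Q$, and numbers $R_0,R,R_1$ with

$$D(V_Q\|V_a)<R_0<R<R_1<D(W_Q\|W_a).$$

Let $M=\lceil e^{Rn}\rceil$. Let $u$ consist of $M$ slots, each containing $n$ copies of $a$. Let $P$ choose one slot uniformly and refill it with independent draws from $Q$. We let $n$ tend to infinity.

For the $W$-reports of a slot, consider the likelihood ratio of $W_Q^n$ to $W_a^n$. Let $T$ be the event that this ratio exceeds $e^{R_1n}$ in some slot. Markov's inequality gives $W_u(T)\le Me^{-R_1n}\to0$. The law of large numbers, applied to the chosen slot, gives $W_P(T)\to1$.

For the $V$-reports of slot $i$, let $L_i$ be the likelihood ratio of $V_Q^n$ to $V_a^n$. Since $D(V_Q\|V_a)$ is finite, $V_P$ has density $M^{-1}\sum_iL_i$ with respect to $V_u$. Under $V_u$ the $L_i$ are independent with mean 1.

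Let $L_i'=L_i$ if $L_i\le e^{R_0n}$, and let $L_i'=0$ otherwise. The mean of $L_i-L_i'$ is $\beta_n=V_Q^n\{L_i>e^{R_0n}\}$, which tends to 0 by the law of large numbers. The variance of $L_i'$ is at most $e^{R_0n}$. Therefore

$$2\|V_P-V_u\|=\int\Big|M^{-1}\sum_iL_i-1\Big|\,dV_u\le2\beta_n+\sqrt{e^{R_0n}/M}\to0.$$

So there are $\varepsilon$-signals for all $\varepsilon>0$. ■

### 5.3 Below the threshold

Two distributions may be close although their relative entropy is large. We therefore pass to a bounded quantity. For $0<\alpha<1$, let

$$h_\alpha(\mu,\nu)=\sum_y\mu(y)^\alpha\nu(y)^{1-\alpha}.$$

(17) LEMMA: If $W$ is fallible and $\rho(W,V)<1$, then there is $\alpha\in(0,1)$ such that $h_\alpha(V_Q,V_a)\le h_\alpha(W_Q,W_a)$ for all $a$ and $Q$.

PROOF: Put

$$H_\alpha=\frac{1-h_\alpha}{\alpha(1-\alpha)},\qquad\psi_\alpha(x)=\frac{\alpha x+1-\alpha-x^\alpha}{\alpha(1-\alpha)},\qquad\psi_1(x)=x\ln x-x+1.$$

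Direct calculation gives:

(18) $\displaystyle H_\alpha(\mu,\nu)=\sum_{\nu(y)>0}\nu(y)\,\psi_\alpha\!\left(\frac{\mu(y)}{\nu(y)}\right)+\frac{\mu\{y\mid\nu(y)=0\}}{1-\alpha}.$

When the last term vanishes, the same sum with $\psi_1$ in place of $\psi_\alpha$ is $D(\mu\|\nu)$.

Let $c$ be the least positive probability occurring in $W$ or $V$. All ratios to which we apply (18) lie in $[0,1/c]$. For $\frac12\le\alpha\le1$, Taylor's formula yields

$$\psi_\alpha(x)=(x-1)^2\int_0^1(1-s)(1-s+sx)^{\alpha-2}\,ds.$$

The integrand is at most $(1-s)^{-1/2}$. So the integral is a positive, continuous function of $(\alpha,x)$ on the compact set $[\frac12,1]\times[0,1/c]$.

Choose $r<1$ satisfying the inequalities of Definition (15). Choose $\gamma\in(0,1)$ with $(1+\gamma)r\le(1-\gamma)^2$. By uniform continuity, for all $\alpha$ close enough to 1,

$$(1-\gamma)\psi_1\le\psi_\alpha\le(1+\gamma)\psi_1\quad\text{on }[0,1/c].$$

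Also choose $\kappa\in(0,1)$ with $\psi_1(\kappa)\ge1-\gamma$, and put $\tilde\psi(x)=\psi_1(\max(x,\kappa))$. Then $\tilde\psi$ is Lipschitz on $[0,1/c]$, and $(1-\gamma)\psi_1\le\tilde\psi\le\psi_1$.

Let $a$ and $Q$ be given. Let $\lambda$ be the $Q$-probability of the letters $b$ for which $V_b$ gives positive probability to $\{z\mid V_a(z)=0\}$. Let $Q_0$ result from $Q$ by moving this mass to $a$. Then $d=D(V_{Q_0}\|V_a)$ is finite, and

$$V_Q\{z\mid V_a(z)=0\}\ge c\lambda.$$

Since $W$ is fallible, $D(W_Q\|W_a)$ is Lipschitz in $Q$. So, using also the properties of $\tilde\psi$, there is a constant $K$ independent of $a$, $Q$, and $\alpha$ such that

$$D(W_Q\|W_a)\le rd+K\lambda,\qquad\sum_{V_a(z)>0}V_a(z)\,\tilde\psi\!\left(\frac{V_Q(z)}{V_a(z)}\right)\ge(1-\gamma)d-K\lambda.$$

For $\alpha$ close to 1, (18) now gives

$$H_\alpha(W_Q,W_a)\le(1-\gamma)^2d+2K\lambda,\qquad H_\alpha(V_Q,V_a)\ge(1-\gamma)^2d+\Big(\frac c{1-\alpha}-K\Big)\lambda.$$

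Take $\alpha$ so close to 1 that also $c/(1-\alpha)\ge3K$. Then $H_\alpha(V_Q,V_a)\ge H_\alpha(W_Q,W_a)$, as required. ■

PROOF OF THEOREM (16)b: Fix $\alpha$ as in Lemma (17). We first show that

$$h_\alpha(V_P,V_u)\le h_\alpha(W_P,W_u)$$

for every $u\in X^n$ and every distribution $P$ on $X^n$. As is usual for orderings of channels, we exchange $V$ for $W$ one coordinate at a time.

Consider coordinate $i$, with a channel fixed at each of the other coordinates. Let $\mu$ and $\nu$ be the distributions of the other reports when the input is drawn from $P$ and when it is $u$, respectively. For $\xi$ with $\mu(\xi)>0$, let $Q_\xi$ be the conditional distribution under $P$ of the letter in coordinate $i$, given that the other reports are $\xi$. If channel $C$ is used at coordinate $i$, the value of $h_\alpha$ for the two distributions of all $n$ reports is

$$\sum_{\mu(\xi)>0}\mu(\xi)^\alpha\nu(\xi)^{1-\alpha}\,h_\alpha(C_{Q_\xi},C_{u(i)}).$$

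None of $\mu,\nu,Q_\xi$ depends on $C$. So by Lemma (17), replacing $C=V$ by $C=W$ cannot lower this value. The desired inequality follows after $n$ replacements.

Now let $n,u,P$ be an $\varepsilon$-signal. On the one hand,

$$h_\alpha(V_P,V_u)\ge\sum_\zeta\min(V_P(\zeta),V_u(\zeta))>1-\varepsilon.$$

On the other hand, there is $T$ with $W_u(T)<\varepsilon$ and $W_P(T)>1-\varepsilon$. Hölder's inequality, applied on $T$ and on its complement, gives

$$h_\alpha(W_P,W_u)\le\varepsilon^{1-\alpha}+\varepsilon^\alpha.$$

Hence $1-\varepsilon<\varepsilon^{1-\alpha}+\varepsilon^\alpha$, which is false for small $\varepsilon$. ■

### 5.4 Errors and omissions

For rational $s\in(0,1]$, let $V^s$ be the channel that delivers the report of $V$ with probability $s$ and otherwise delivers a blank. (When $s=1$, the blank is left out of the report set.) Passing from $V$ to $V^s$ multiplies the relative entropies in Definition (15) by $s$. So $\rho$ is precisely the critical fraction of reports that must be retained.

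(19) COROLLARY: Let $W$ be fallible. Then $W$ is improvable to $V^s$ if $s>\rho(W,V)$. If $s<\rho(W,V)$, then some class identifiable through $W$ is not identifiable through $V^s$.

Now let $X=\{0,1\}$. For rational $p\in[0,\frac12)$, let $\mathrm{Err}(p)$ be the channel that flips each value with probability $p$. For $p>0$, put

$$I(p)=(1-2p)\ln\frac{1-p}p,\qquad\chi(p)=\frac{(1-2p)^2}{p(1-p)}.$$

(20) PROPOSITION: Let $p>0$, $W=\mathrm{Err}(p)^r$, and $V=\mathrm{Err}(q)^s$. Then $W$ is fallible, and

$$\rho(W,V)=\begin{cases}0&\text{if }q=0;\\[2pt] rI(p)\big/\big(sI(q)\big)&\text{if }0<q\le p;\\[2pt] r\chi(p)\big/\big(s\chi(q)\big)&\text{if }q\ge p.\end{cases}$$

PROOF: Fallibility is evident. By symmetry we may take $a=0$. Put $\lambda=Q(1)$. If $q=0$, then $D(V_Q\|V_0)=\infty$ whenever $\lambda>0$, so $\rho=0$.

Suppose that $q>0$. Then $\rho=(r/s)\sup_{0<\lambda\le1}d_p(\lambda)/d_q(\lambda)$, where $d_p(\lambda)=D(\mathrm{Err}(p)_Q\|\mathrm{Err}(p)_0)$. We have

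$$d_p(0)=d_p'(0)=0,\qquad d_p(1)=I(p),\qquad d_p''(\lambda)=\frac4{(1-2p)^{-2}-(1-2\lambda)^2}.$$

In particular, $d_p''(0)=\chi(p)$. The ratio $d_p''/d_q''$ is symmetric about $\frac12$. On $[0,\frac12]$ it decreases if $q>p$ and increases if $q<p$. The case $q=p$ is trivial.

If $q>p$, then $d_p''\le(\chi(p)/\chi(q))\,d_q''$ throughout $[0,1]$. Integrating twice gives the same inequality for $d_p$ and $d_q$, and it is sharp as $\lambda\to0$.

If $q<p$, let $\Delta=d_p-(I(p)/I(q))\,d_q$. The function $\Delta(\lambda)-\Delta(1-\lambda)$ is affine and vanishes at both endpoints. So $\Delta$ is symmetric about $\frac12$, and $\Delta'(\frac12)=0=\Delta'(0)$. On $[0,\frac12]$, $\Delta''$ can change sign only from negative to positive. Hence $\Delta'\le0$ on that interval. It follows that $\Delta\le0$ on $[0,1]$, with equality at $\lambda=1$. ■

Since $\chi$ is strictly decreasing, Theorem (16) yields:

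(21) COROLLARY: Let $X=\{0,1\}$, and let $p\in(0,\frac12)$ be rational.

- (a) $\mathrm{Err}(p)$ is improvable to $\mathrm{Err}(0)^s$ for every rational $s\in(0,1]$.
- (b) For each rational $q\in(p,\frac12)$, some class is exactly identifiable through $\mathrm{Err}(p)$, but is not leniently identifiable through $\mathrm{Err}(q)$ with any fixed positive probability.

The third example of the introduction follows from $I(0.1)/I(0.01)=0.3903\ldots$, which lies between $0.39$ and $0.4$. The channels $\mathrm{Err}(0.1)$ and $\mathrm{Err}(0.01)^{0.4}$ have capacities of about $0.53$ and $0.37$ bits, respectively.

## 6 Related topics

Call $V$ *informative* if $V_a\ne V_b$ whenever $a\ne b$. We describe two settings in which this is all that matters.

### 6.1 Noise improvement for rigorous scientists

Consider scientists who receive accurate data, that is, words over $X$. Osherson, Stob & Weinstein (1989) call such a $\theta$ *rigorous* if it is total and each conjecture $\varphi_{\theta(\sigma)}$ contains an argument-value pair not found in $\sigma$. They showed that rigor facilitates the improvement of scope and of probability. It also removes the threshold for noise, provided that finitely many errors in the final theory are acceptable.

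(22) PROPOSITION: For each informative $V$ there is an operator $J$ with the following property. If $\theta$ is rigorous and converges on $f\in\mathcal T_X$ to an index for an infinite subset of $f$, then $J(\theta)$ identifies $f$ through $V$ under the lenient standard.

PROOF: For $\sigma\in X^*$, put $h_\sigma=\theta(\sigma)$. Let the tree $A^\sigma$ consist of the prefixes of $\sigma$, together with each proper extension $v$ of $\sigma$ such that:

- $\theta$ is constantly $h_\sigma$ on the words from $\sigma$ to $v$; and
- no computation of $\varphi_{h_\sigma}$ that halts within $|v|$ steps conflicts with $v$.

We apply Lemma (10) with the lenient standard. Its condition (a) holds because $f$ is a path of $A^\sigma$ for a sufficiently long prefix $\sigma$ of $f$.

For condition (b), suppose that $h=h_\sigma$ is not leniently correct for $f$. If $A^\sigma$ is finite, then $Z^n$ is a test for large $n$. Otherwise $A^\sigma$ has a path $x$, by König's lemma, and $\varphi_h\subseteq x$. Rigor at $x|n$ shows that $\varphi_h$ has an argument $\ge n$, for all large $n$. So $\varphi_h$ is infinite, and must conflict with $f$ infinitely often.

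There are then letters $a\ne b$, and infinitely many arguments at which $f$ has value $a$ and $\varphi_h$ has value $b$. Given any finite set of these arguments, all sufficiently long members of $A^\sigma$ have value $b$ throughout that set. Since $V_a\ne V_b$, the frequencies of reports at these arguments provide $\gamma$-tests for every $\gamma>0$. ■

### 6.2 Noncomputable scientists

Suppose that $G$ is exactly identifiable through a fallible $W$. If two functions differ at only finitely many arguments, their $W$-measures have the same null sets. So distinct members of $G$ differ infinitely often, and their measures through any informative $V$ are mutually singular.

Give the countable class $G$ a prior that is positive on each member. By martingale convergence, the posterior probability of the true function tends to 1 almost surely. Hence a possibly noncomputable scientist who announces the least index of a most probable member identifies $G$ exactly through every informative channel. Among informative channels, the separations of Proposition (12) are thus due entirely to the requirement that scientists be computable, although their location is fixed by an information-theoretic quantity.

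## 7 Concluding remarks

Two questions about finite channels remain open. First, Theorem (7) covers pairs with $\rho(W,V)=1$, but Theorem (16) does not say which of them have covert signals. If none do, improvability is equivalent to $\rho(W,V)\le1$. Second, we have required the original channel $W$ to be fallible. A report that excludes a value with certainty can invalidate the argument of Lemma (11), and we have no characterization for such channels. One may also ask for analogues of Theorem (7) for noise with memory, and for scientists whose conjectures need only be correct from some point on, without stabilizing.

## 8 References

Angluin, D. & Laird, P. 1988. Learning from noisy examples. *Machine Learning* 2:343-370.

Bash, B., Goeckel, D. & Towsley, D. 2013. Limits of reliable communication with low probability of detection on AWGN channels. *IEEE Journal on Selected Areas in Communications* 31:1921-1930.

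Bienvenu, L., Figueira, S., Monin, B. & Shen, A. 2018. Algorithmic identification of probabilities is hard. *Journal of Computer and System Sciences* 95. arXiv:1405.5139.

Blackwell, D. 1953. Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24:265-272.

Bloch, M. 2016. Covert communication over noisy channels: A resolvability perspective. *IEEE Transactions on Information Theory* 62:2334-2354. arXiv:1503.08778.

Bloch, M. & Guha, S. 2017. Optimal covert communications using pulse-position modulation. *IEEE International Symposium on Information Theory.*

Blum, L. & Blum, M. 1975. Toward a mathematical theory of inductive inference. *Information & Control* 28:125-155.

Case, J. & Jain, S. 1998. Synthesizing learners tolerating computable noisy data. *Lecture Notes in Artificial Intelligence* 1501:205-219.

Case, J., Jain, S. & Stephan, F. 2000. Vacillatory and BC learning on noisy data. *Theoretical Computer Science* 241:115-141.

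Case, J. & Smith, C. 1983. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science* 25:193-220.

Fulk, M. & Jain, S. 1996. Learning in the presence of inaccurate information. *Theoretical Computer Science* 161:235-261.

Gold, E. M. 1967. Language identification in the limit. *Information & Control* 10:447-474.

Jain, S., Kötzing, T. & Stephan, F. 2012. Enlarging learnable classes. *Algorithmic Learning Theory (ALT 2012).*

Körner, J. & Marton, K. 1977. Comparison of two noisy channels, in I. Csiszár & P. Elias (eds.) *Topics in Information Theory.* Amsterdam: North-Holland.

Kraft, C. 1955. Some conditions for consistency and uniform consistency of statistical procedures. *University of California Publications in Statistics* 2:125-142.

Osherson, D., Stob, M. & Weinstein, S. 1986. *Systems that Learn.* Cambridge: MIT Press.

Osherson, D., Stob, M. & Weinstein, S. 1989. Uniform inductive improvement. Technical Report MS-CIS-89-29, University of Pennsylvania.

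Rogers, H. 1967. *Theory of Recursive Functions and Effective Computability.* New York: McGraw-Hill.

Stephan, F. 1997. Noisy inference and oracles. *Theoretical Computer Science* 185:129-157.
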